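# Approximating Pseudomonotone Vector Equilibria with a Dimension-Free Polynomial Number of Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\subset\mathbb R^n$ be closed and convex, and let $P(x)\ne\mathbb R^m$ be a closed convex cone with non-empty interior. Let $F:K\times K\to\mathbb R^m$ be such that $F(x,\cdot)$ is $P(x)$-convex and $F(x,x)\in P(x)\cap(-P(x))$. We study the cost of approximately solving the problem

$$\text{find }\bar x\in K\text{ such that }F(\bar x,y)\notin-\operatorname{int}P(\bar x)\quad\forall\,y\in K.$$

Suppose that $K$ lies within distance $R$ of a known feasible point, that the data are $L$-Lipschitz, and that $F$ is pseudomonotone in the weak vector sense, or merely quasimonotone. We give a deterministic method that finds an $\varepsilon$-solution with $O(\kappa^6\log 2\kappa)$ first-order queries, where $\kappa=LR/\varepsilon\ge1$. The bound depends neither on $n$ nor on $m$. A variant needs $O(n\kappa^2\log^2 2\kappa)$ queries. Auxiliary problems not involving $F$ are assumed to be solved exactly. No monotone scalarization and no Minty solution is required. For pseudomonotone $F$ and bounded $K$ with interior points, a version of the result holds without any continuity. For unbounded $K$, under the hypotheses of Flores-Bazán and Flores-Bazán (2003), the method yields a sequence whose cluster points are solutions and whose escape directions belong to their recession cone.

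**Key words:** Vector equilibrium problem, Vector variational inequality, Pseudomonotonicity, Quasimonotonicity, Moving cone, Oracle complexity, Recession cone

## 1. Introduction

Consider a closed convex set $K\subset\mathbb R^n$, a function $F:K\times K\to\mathbb R^m$ and, for each $x\in K$, a closed convex cone $P(x)\neq\mathbb R^m$ with non-empty interior. The weak vector equilibrium problem asks for $\bar x\in K$ with

$$F(\bar x,y)\notin-\operatorname{int}P(\bar x)\quad\forall\,y\in K.\tag{1.1}$$

Its solution set is denoted by $E_W$. We call $x\in K$ an *$\varepsilon$-solution* if, for every $y\in K$, the vector $F(x,y)$ is within distance $\varepsilon$ of $\mathbb R^m\setminus-\operatorname{int}P(x)$.

The existence theory of (1.1) grew out of the scalar theory of Blum and Oettli (1994); see Bianchi et al. (1997), Oettli (1997) and Hadjisavvas and Schaible (1998). Flores-Bazán and Flores-Bazán (2003) treated moving cones and unbounded sets, assuming $P(x)$-convexity of $F(x,\cdot)$ and the pseudomonotonicity condition

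$$F(x,y)\notin-\operatorname{int}P(x)\ \Longrightarrow\ F(y,x)\notin\operatorname{int}P(y).\tag{1.2}$$

They solve truncated problems by the KKM lemma and then control the escape of these solutions by recession cones. The first step gives no efficient way to find a solution. The KKM lemma is equivalent to Brouwer's theorem, and approximating a Brouwer fixed point takes, in general, a number of evaluations exponential in the dimension (Hirsch et al., 1989).

For $m=1$ this difficulty disappears. Condition (1.2) then makes every solution a Minty solution, so each subgradient defines a half-space containing the whole solution set. The extragradient method (Korpelevich, 1976), its dimension-free bounds (Dang and Lan, 2015) and the ellipsoid method of Anagnostides et al. (2025) all rest on this property.

For $m>1$, the approaches we know of restore it by an extra assumption. Either a scalarization with fixed weights is assumed to be monotone or pseudomonotone (see Lee et al., 1998), or one relies on a point $\bar x$ with $F(y,\bar x)\in-P(y)$ for all $y$ (see Iusem and Mohebbi, 2019). Neither follows from (1.2), as Example 5.2 shows. We know of no earlier polynomial bound under (1.2) for an arbitrary number of criteria.

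The purpose of this paper is to prove such a bound. For Lipschitz data on a bounded set, $O(\varepsilon^{-6}\log(1/\varepsilon))$ queries suffice, regardless of the dimension and the number of criteria (Theorem 3.4). Quasimonotonicity is enough, so even for $m=1$ the result covers problems without a Minty solution. The bound is polynomial in $1/\varepsilon$, not in $\log(1/\varepsilon)$. We work in exact arithmetic and do not analyze bit complexity.

Since old half-spaces need not contain the solution eventually found, the method does not rely on accumulating them. It keeps a small cluster of points whose half-spaces exclude a growing ball of competitors $y$. To enlarge the ball, only a small cap remains to be excluded. Generalized monotonicity allows the cluster to slide towards this cap while still excluding its base. By convexity, the cluster then excludes one of the two sides of the base, and a bisection finds a position where both sides are excluded.

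Several ingredients are classical. Measuring progress by a point of least norm goes back to Haugazeau (1968). Small caps appear in Namioka and Asplund (1967), and a two-sided connectedness argument appears in Komiya's (1988) proof of the minimax theorem. Certificates formed by nearby subgradients are due to Goldstein (1977); see also Zhang et al. (2020). The sliding of the cluster, combined with bisection, appears to be new.

Section 2 describes the queries and a covering lemma. Section 3 contains the algorithm and its consequences for (1.1), on bounded and on unbounded sets. Section 4 treats $P(x)=\mathbb R^m_+$ under semi-strict quasiconvexity. Section 5 deals with variational inequalities and minimization.

## 2. Basic Facts and Preliminaries

All norms are Euclidean, $B(x,r)$ is a closed ball, and $K_r=K\cap B(0,r)$. The recession cone of $K$ is $K^\infty$. The letter $C$ stands for absolute constants.

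Let $P\ne\mathbb R^m$ be a closed convex cone with non-empty interior. The set $S$ of unit vectors in its dual cone is non-empty and compact, and

$$a\in-\operatorname{int}P\iff\max_{\xi\in S}\langle\xi,a\rangle<0,\qquad a\in-P\iff\max_{\xi\in S}\langle\xi,a\rangle\le0.\tag{2.1}$$

**DEFINITION 2.1.** A map $H:K\to\mathbb R^m$ is *$P$-convex* if $\langle\xi,H(\cdot)\rangle$ is convex for every $\xi\in S$. It is *$P$-lsc* if, for each $x\in K$ and each neighborhood $V$ of $H(x)$, we have $H(u)\in V+P$ for all $u\in K$ near $x$.

If $H$ is $P$-lsc, then $\{u\in K:H(u)\in\operatorname{int}P\}$ is open in $K$, as one sees by taking $V=\operatorname{int}P$.

**DEFINITION 2.2.** Let $D$ assign to each $z\in K$ a non-empty set $D(z)\subset B(0,M)$.

(i) A pair $(z,y)\in K\times K$ is *admissible* if $\langle p,y-z\rangle\ge0$ for some $p\in D(z)$. A *query* submits an admissible pair and receives an arbitrary such $p$.

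(ii) A *bundle* $\mathcal B$ is a finite non-empty set of pairs $(z,p)$ with $z\in K$ and $p\in D(z)$. The points $z$ are its *nodes*. We put
$$\ell_{\mathcal B}(y)=\max_{(z,p)\in\mathcal B}\langle p,y-z\rangle .$$

(iii) The bundle *$\sigma$-covers* a set $Y$ if $\ell_{\mathcal B}\ge-\sigma$ on $Y$.

Every pair $(y,y)$ is admissible. Part (a) of the next lemma is the perceptron argument (Novikoff, 1962), and part (b) is the method of centers of gravity (Levin, 1965; Newman, 1965).

**LEMMA 2.3.** *Let $Y\subset K$ be closed and convex, with $c\in Y\subset B(c,\delta)$, and let $0<\sigma\le M\delta$. Suppose a rule assigns to each $y\in Y$ a point $\zeta(y)\in K$ such that $(\zeta(y),y)$ is admissible. Then a bundle with nodes in $\zeta(Y)$ that $\sigma$-covers $Y$ can be found with at most $J$ queries, where one may take either*

(a) $J=\lceil(M\delta/\sigma)^2\rceil$, *or*

(b) $J=\lceil3n\ln(2M\delta/\sigma)\rceil$.

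*Proof.* We choose points $y_1,\dots,y_J\in Y$, query $(\zeta(y_j),y_j)$, receive $p_j$, and collect the pairs $(\zeta(y_j),p_j)$. Suppose this bundle does not $\sigma$-cover some $y\in Y$. Since $\langle p_j,y_j-\zeta(y_j)\rangle\ge0$, we get

$$\langle p_j,y-y_j\rangle<-\sigma\qquad(j=1,\dots,J).\tag{2.2}$$

(a) Let $y_1=c$, and let $y_{j+1}$ be the projection of $y_j-\sigma M^{-2}p_j$ onto $Y$. By (2.2),
$$\|y_{j+1}-y\|^2<\|y_j-y\|^2-\sigma^2/M^2 .$$
This cannot hold $J$ times, because $\|y_1-y\|\le\delta$.

(b) We work in the affine hull of $Y$, of dimension $d\le n$. Let $Y_1=Y$, let $y_j$ be the centroid of $Y_j$, and put $Y_{j+1}=\{u\in Y_j:\langle p_j,u-y_j\rangle\le0\}$. If some $\langle p_j,\cdot\rangle$ is constant on $Y$, the $j$th pair alone covers $Y$ and we stop.

Otherwise we use Grünbaum's (1960) inequality: each side of a hyperplane through the centroid of a convex body carries at least the fraction $1/e$ of its volume. With $\eta=\sigma/(2M\delta)$, this gives
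$$\operatorname{vol}Y_{J+1}\le(1-1/e)^J\operatorname{vol}Y<e^{-J/3}\operatorname{vol}Y\le\eta^d\operatorname{vol}Y .$$
But (2.2) implies $y+\eta(Y-y)\subset Y_{J+1}$, a contradiction. □

## 3. Main Complexity Results

We begin with an abstract theorem. It assumes no continuity of $D$ and no convexity of its values.

**THEOREM 3.1.** *Let $K$ be closed and convex with $0\in K\subset B(0,R)$. Let $D$ be as in Definition 2.2 and satisfy*

(A) *if $y,z\in K$ and $\langle p,y-z\rangle>0$ for some $p\in D(z)$, then $(w,y)$ is admissible for every $w\in[y,z]$.*

*Let $0<\rho\le R$ and $0<\varepsilon\le MR$, and put $\alpha=R/\rho$, $\beta=MR/\varepsilon$. Then a deterministic algorithm finds $x\in K$ and a bundle with nodes in $B(x,\rho)$ that $\varepsilon$-covers $K$. According to the part of Lemma 2.3 it uses, the number of queries is at most*

$$\text{(a)}\quad C\alpha^4\beta^2\log(2\alpha),\qquad\qquad\text{(b)}\quad Cn\,\alpha^2\log(2\alpha)\log(2\alpha\beta).$$

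*Proof.* Set
$$\delta=\frac\rho2,\qquad\theta=\frac{\delta^2}{2R^2},\qquad\sigma=\theta\varepsilon,\qquad N=\lceil8\alpha^2\rceil,\qquad q=\lceil\log_2(4N\alpha)\rceil,$$
$$\tau_k=\delta\sqrt{1+k/2},\qquad r_k=\delta+k\,2^{1-q}R .$$
Then $\sigma\le\varepsilon$, $\tau_N\ge R$, $r_N\le\rho$ and $M\delta/\sigma=4\alpha\beta$. We construct points $x_k\in K$ and bundles $\mathcal B_k$ such that

$$\mathcal B_k\text{ has its nodes in }B(x_k,r_k)\text{ and }\sigma\text{-covers }K_{\tau_k}.\tag{3.1}$$

For $k=0$, take $x_0=0$ and apply Lemma 2.3 with $Y=K_\delta$, $c=0$ and $\zeta(y)=y$.

Assume (3.1) holds. If $\mathcal B_k$ $\varepsilon$-covers $K$, we stop and return $x_k$ and $\mathcal B_k$. This happens for $k=N$ at the latest. Otherwise write $\ell=\ell_{\mathcal B_k}$, choose $u\in K$ with $\ell(u)<-\varepsilon$, and proceed in three steps.

*Step 1: locating a small cap.* Let $\bar c$ be the point of least norm in the non-empty closed convex set $\{y\in K:\ell(y)\le0\}$. By convexity,
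$$\ell\big((1-\theta)\bar c+\theta u\big)<-\theta\varepsilon=-\sigma .$$
So this point of $K$ lies outside $K_{\tau_k}$, and
$$\tau_k^2<(1-\theta)\|\bar c\|^2+\theta\|u\|^2\le\|\bar c\|^2+\delta^2/2 .$$
Hence $\|\bar c\|^2>\tau_{k+1}^2-\delta^2>0$. Choose $t\in\,]0,1[$ so that $c=t\bar c$ satisfies $\|c\|^2=\tau_{k+1}^2-\delta^2$. Define
$$\Gamma^{+}=\{y\in K_{\tau_{k+1}}:\langle c,y-c\rangle\ge0\},\qquad\Gamma^{-}=\{y\in K_{\tau_{k+1}}:\langle c,y-c\rangle\le0\},$$
and $\Sigma=\Gamma^+\cap\Gamma^-$. Since $0\in K$, we have $c\in\Sigma$. Moreover,

$$\Gamma^+\subset B(c,\delta)\qquad\text{and}\qquad\ell>0\ \text{ on }\Gamma^-.\tag{3.2}$$

Indeed, $y\in\Gamma^+$ gives $\|y-c\|^2=\|y\|^2-\|c\|^2-2\langle c,y-c\rangle\le\delta^2$. If $y\in\Gamma^-$, then $\langle\bar c,y\rangle\le t\|\bar c\|^2<\|\bar c\|^2$. On the other hand, the minimality of $\bar c$ gives $\langle\bar c,y\rangle\ge\|\bar c\|^2$ for every $y\in K$ with $\ell(y)\le0$.

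*Step 2: sliding the bundle.* For $s\in[0,1]$ put $x(s)=(1-s)c+sx_k\in K$. We show how to produce, for any given $s$, a bundle $\mathcal C_s$ such that

$$\mathcal C_s\text{ has its nodes in }B(x(s),r_k)\text{ and }\sigma\text{-covers }\Gamma^+\text{ or }\Gamma^-.\tag{3.3}$$

Take $\mathcal C_1=\mathcal B_k$, which $\sigma$-covers $\Gamma^-$ by (3.2). Obtain $\mathcal C_0$ from Lemma 2.3 with $Y=\Gamma^+$ and $\zeta(y)=y$. It $\sigma$-covers $\Gamma^+$, and its nodes lie in $B(c,\delta)$.

Now let $0<s<1$. For each $y\in\Sigma$, (3.2) provides a pair $(z(y),p)\in\mathcal B_k$ with $\langle p,y-z(y)\rangle>0$. Put
$$\zeta(y)=(1-s)y+s\,z(y).$$
By (A), the pair $(\zeta(y),y)$ is admissible. Also
$$\|\zeta(y)-x(s)\|\le(1-s)\delta+sr_k\le r_k .$$
Let $\mathcal C_s$ be the bundle given by Lemma 2.3 for $Y=\Sigma$ and this rule. The set
$$\{y\in K_{\tau_{k+1}}:\ell_{\mathcal C_s}(y)<-\sigma\}$$
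is convex and misses $\Sigma$. Therefore it cannot meet both $\Gamma^+$ and $\Gamma^-$, which proves (3.3).

*Step 3: bisection.* Start with $a=0$, $b=1$, and repeat the following $q$ times. Compute $\mathcal C_s$ for $s=(a+b)/2$. If it $\sigma$-covers $\Gamma^+$, replace $a$ by $s$; otherwise replace $b$ by $s$.

Throughout, $\mathcal C_a$ $\sigma$-covers $\Gamma^+$ and $\mathcal C_b$ $\sigma$-covers $\Gamma^-$. At the end put
$$\mathcal B_{k+1}=\mathcal C_a\cup\mathcal C_b,\qquad x_{k+1}=x(b).$$
This bundle $\sigma$-covers $\Gamma^+\cup\Gamma^-=K_{\tau_{k+1}}$. Since $\|x(a)-x(b)\|\le2^{1-q}R$, its nodes lie in $B(x_{k+1},r_{k+1})$. Thus (3.1) holds for $k+1$.

Lemma 2.3 is used at most $1+N(q+1)\le C\alpha^2\log(2\alpha)$ times, always with $M\delta/\sigma=4\alpha\beta$. Both bounds follow. □

**REMARK 3.2.** In variant (a), the work between queries consists of projections and of minimizations of a maximum of affine functions. These take place over intersections of $K$ with a ball and finitely many half-spaces. They are convex problems with explicit data, and their number is of the same order as the number of queries. Variant (a) and its proof remain valid in any Hilbert space. Variant (b) also requires centroids.

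We now turn to problem (1.1).

**HYPOTHESIS (H0).** For every $x\in K$, $P(x)\ne\mathbb R^m$ is a closed convex cone with non-empty interior.

**HYPOTHESIS (H1).** For all $x,y\in K$:

$(h_0)$ $F(x,x)\in P(x)\cap(-P(x))$;

$(h_1)$ implication (1.2) holds;

$(h_2)$ $F(x,\cdot)$ is $P(x)$-convex;

$(h_3)$ $F(x,\cdot)$ is $P(x)$-lsc, and $\{w\in[x,y]:F(w,y)\notin-\operatorname{int}P(w)\}$ is closed.

These are the standing hypotheses of Flores-Bazán and Flores-Bazán (2003), regrouped so that all continuity requirements appear in $(h_3)$. We also use *quasimonotonicity*, which is weaker than $(h_1)$:

$(h_1^-)$ for all $x,y\in K$, $F(x,y)\notin-P(x)$ implies $F(y,x)\notin\operatorname{int}P(y)$.

Let $S(x)$ be the set of unit vectors in the dual cone of $P(x)$, and put
$$\gamma(x,y)=\max_{\xi\in S(x)}\langle\xi,F(x,y)\rangle .$$
By (2.1), $x$ is an $\varepsilon$-solution exactly when $\gamma(x,\cdot)\ge-\varepsilon$ on $K$. This does not reduce (1.1) to the scalar theory: under $(h_1)$, both $\gamma(x,y)$ and $\gamma(y,x)$ may be positive. We also put
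$$O(z)=\{y\in K:F(z,y)\in-\operatorname{int}P(z)\},$$
$$A(z)=\{y\in K:z+t(y-z)\in O(z)\text{ for some }t\in\,]0,1]\}.$$

**LEMMA 3.3.** *Assume* (H0), $(h_0)$ *and* $(h_2)$*, and let $z\in K$. Then:*

(a) *$O(z)$ is convex, $z\notin O(z)$, and $]z,y]\subset O(z)$ whenever $y\in O(z)$. Consequently $A(z)$ is convex and $z\notin A(z)$.*

(b) *If $u\in O(w)$ and $w\in\,]u,z[$, then $F(w,z)\in\operatorname{int}P(w)$.*

(c) *If $O(z)$ and $\operatorname{int}K$ are non-empty, then $O(z)\cap\operatorname{int}K$ is open and non-empty.*

*Proof.* The function $\gamma(z,\cdot)$ is finite and convex on $K$, hence continuous on $\operatorname{int}K$. It vanishes at $z$, and $O(z)$ is the set where it is negative. This gives (c) and the first sentence of (a). The convexity of $A(z)$ follows by using one small $t$ for two given points.

For (b), fix $\xi\in S(w)$. The convex function $\langle\xi,F(w,\cdot)\rangle$ is negative at $u$ and zero at $w$, so it is positive at $z$. Now apply (2.1). □

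Our first main result uses the sets
$$D(z)=\{p\in B(0,L):\gamma(z,u)\ge\langle p,u-z\rangle\ \ \forall\,u\in K\}.\tag{3.4}$$
A query thus asks for a subgradient of $\gamma(z,\cdot)$ at $z$ that is non-negative in a given direction. For variational inequalities it costs one evaluation of the data (Section 5).

**THEOREM 3.4.** *Let $K$ be closed and convex with $0\in K\subset B(0,R)$. Assume* (H0), $(h_0)$, $(h_1^-)$ *and* $(h_2)$*, and let $\gamma$ be $L$-Lipschitz in each variable. Let $\kappa=LR/\varepsilon\ge1$. Then an $\varepsilon$-solution of* (1.1) *can be found with at most*
$$C\kappa^6\log(2\kappa)$$
*queries to* (3.4). *It can also be found with at most $Cn\kappa^2\log^2(2\kappa)$ such queries.*

*Proof.* We first show that $(z,y)$ is admissible whenever $y\in K\setminus A(z)$. The function
$$g(v)=\inf_{u\in K}\{\gamma(z,u)+L\|v-u\|\}$$
is a convex $L$-Lipschitz extension of $\gamma(z,\cdot)$ to $\mathbb R^n$. It vanishes at $z$ and is non-negative on $[z,y]$. Hence its directional derivative at $z$ along $y-z$ is non-negative. Some $p\in\partial g(z)\subset D(z)$ attains this derivative, so the pair is admissible. The case $y=z$ shows that $D(z)\neq\emptyset$.

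Next we verify (A). Let $p\in D(z)$ and $\langle p,y-z\rangle>0$. The cases $w=y$ and $w=z$ are clear, so let $w\in\,]y,z[$. Suppose $y\in A(w)$. Lemma 3.3(b) gives $F(w,z)\in\operatorname{int}P(w)$, and then $(h_1^-)$ gives $F(z,w)\in-P(z)$. Therefore
$$0\ge\gamma(z,w)\ge\langle p,w-z\rangle>0,$$
which is absurd. So $y\notin A(w)$, and $(w,y)$ is admissible.

Apply Theorem 3.1 with $M=L$, $\rho=\varepsilon/(2L)$ and accuracy $\varepsilon/2$, so that $\alpha=\beta=2\kappa$. For each $y\in K$, the resulting bundle contains a pair $(z,p)$ with $\langle p,y-z\rangle\ge-\varepsilon/2$. Hence
$$\gamma(x,y)\ge\gamma(z,y)-L\rho\ge\langle p,y-z\rangle-\varepsilon/2\ge-\varepsilon.\qquad\square$$

The Lipschitz assumption holds if $P$ is constant and $F$ is $L$-Lipschitz in each variable. It also holds, for a suitable $L$, if $F$ is bounded and Lipschitz and $S(\cdot)$ is Lipschitz for the Hausdorff distance.

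The theorem extends to unbounded sets under the Karamardian-type condition $(+)$ of Flores-Bazán and Flores-Bazán (2003, Remark 3.12). That condition allows $E_W$ to be unbounded.

**COROLLARY 3.5.** *Let $K$ be closed and convex with $0\in K$, and assume* (H0), $(h_0)$, $(h_1^-)$ *and* $(h_2)$*. Let $r>0$ be such that every $x\in K\setminus K_r$ admits $y\in K_r$ with $F(x,y)\in-P(x)$. Let $\gamma$ be $L$-Lipschitz in each variable on $K_{2r}\times K_{2r}$, and let $\kappa=2Lr/\varepsilon\ge1$. Then, within the bounds of Theorem 3.4, one finds $x\in K$ with*
$$\gamma(x,y)\ge-\varepsilon\max\{1,\|y\|/r\}\qquad\forall\,y\in K.$$

*Proof.* Let $x$ be an $\varepsilon$-solution on $K_{2r}$. There is $y_0\in K_r$ with $\gamma(x,y_0)\le0$; if $x\in K_r$, take $y_0=x$. Given $y\in K$, let $t=1/\max\{1,\|y\|/r\}$. Then $(1-t)y_0+ty\in K_{2r}$, and convexity gives $-\varepsilon\le t\gamma(x,y)$. □

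Under pseudomonotonicity we can drop continuity altogether, provided the error is measured in the variables. For $z\in\operatorname{int}K$ we use the unit normals
$$\mathcal N(z)=\{p:\|p\|=1,\ \langle p,u-z\rangle<0\ \ \forall\,u\in O(z)\}.\tag{3.5}$$

**LEMMA 3.6.** *Assume* (H0), $(h_0)$, $(h_1)$ *and* $(h_2)$*, and let $y,z\in K$.*

(a) *If $w\in[y,z]$ and $y\in A(w)$, then $y\in A(z)$.*

(b) *If $z\in\operatorname{int}K$, then $y\notin A(z)$ if and only if $\langle p,y-z\rangle\ge0$ for some $p\in\mathcal N(z)$.*

*Proof.* (a) Necessarily $w\ne y$, and we may assume $w\ne z$. Lemma 3.3(b) gives $F(w,z)\in\operatorname{int}P(w)$. By $(h_1)$, $w\in O(z)$, so $y\in A(z)$.

(b) The "if" part is immediate, and so is the converse when $O(z)=\emptyset$. Otherwise, let $y\notin A(z)$. By Lemma 3.3, the set $U=O(z)\cap\operatorname{int}K$ is non-empty, open and convex, and it misses $[z,y]$. So there is a unit vector $p$ with
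$$\langle p,u\rangle<\min\{\langle p,z\rangle,\langle p,y\rangle\}\qquad\forall\,u\in U.$$
For each $u\in O(z)$ we have $]z,u[\,\subset U$. It follows that $p\in\mathcal N(z)$ and that $z$ lies in the closure of $U$. The latter gives $\langle p,z\rangle\le\langle p,y\rangle$. □

**THEOREM 3.7.** *Let $K$ be closed and convex with $B(0,r)\subset K\subset B(0,R)$, $r>0$. Assume* (H0), $(h_0)$, $(h_1)$ *and* $(h_2)$*, and let $0<\rho\le R$. With at most*
$$C\,(R/r)^2(R/\rho)^6\log(2R/\rho)$$
*queries to* (3.5)*, one finds $x\in K$ with the following property. For every $y\in K$ there are $z\in K\cap B(x,\rho)$ and $y'\in K\cap B(y,\rho)$ such that $y'\notin A(z)$. In particular, $F(z,y')\notin-\operatorname{int}P(z)$.*

*Proof.* Put $\eta=\rho/(2R)$ and $K'=(1-\eta)K\subset\operatorname{int}K$. By Lemma 3.6, $\mathcal N$ has non-empty values and satisfies (A) on $K'$. Apply Theorem 3.1(a) to $K'$ with $M=1$ and $\varepsilon=\eta r$. This takes the stated number of queries.

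Given $y\in K$, the bundle contains a pair $(z,p)$ with $\langle p,(1-\eta)y-z\rangle\ge-\eta r$. The point $y'=(1-\eta)y+\eta rp$ lies in $K$, and $\|y'-y\|\le\eta(R+r)\le\rho$. Finally $\langle p,y'-z\rangle\ge0$, so $y'\notin A(z)$. □

To describe what the method does on an unbounded set without coercivity, we need the cone of Flores-Bazán and Flores-Bazán (2003),
$$R_1=\{v\in K^\infty:F(y,y+\lambda v)\notin\operatorname{int}P(y)\ \ \forall\,y\in K,\ \forall\,\lambda>0\}.$$
Unless $K$ is a single point, we may pass to its affine hull and translate so that $B(0,r)\subset K$ for some $r\in\,]0,1]$.

**THEOREM 3.8.** *Let $K$ be closed and convex with $B(0,r)\subset K$, $0<r\le1$, and assume* (H0) *and* (H1). *For $k\ge1$, let $x^k$ be the point given by Theorem 3.7 for the problem restricted to $K_k$, with $R=k$ and $\rho=1/k$. It costs at most $Cr^{-2}k^{14}\log(2k)$ queries, and:*

(a) *every cluster point of $(x^k)$ belongs to $E_W$;*

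(b) *if $\|x^k\|\to+\infty$ and $x^k/\|x^k\|\to v$ along a subsequence, then $v\in R_1$.*

*In particular, if $R_1=\{0\}$, then $(x^k)$ is bounded, $E_W\ne\emptyset$ and $\operatorname{dist}(x^k,E_W)\to0$.*

*Proof.* Restricting the problem to $K_k$ replaces $A(z)$ by $A(z)\cap K_k$. For an infinite set $I$ of indices, let $A_I$ consist of those $u\in K$ such that, for all large $k\in I$,
$$u\in A(z)\qquad\forall\,z\in K\cap B(x^k,1/k).$$
We claim that $A_I$ has empty interior. Otherwise it contains an $n$-simplex. For all large $k\in I$, the vertices of the simplex, and hence the whole simplex, lie in all these sets $A(z)$. This contradicts Theorem 3.7 when $y$ is an interior point of the simplex.

For $x\in K$, consider the convex set
$$A^\circ(x)=\{u\in K:u\in A(z)\text{ for all }z\in K\text{ near }x\}.$$
The set $\{z\in K:F(u,z)\in\operatorname{int}P(u)\}$ is open in $K$, so $(h_1)$ yields

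$$F(u,x)\in\operatorname{int}P(u)\ \Longrightarrow\ u\in A^\circ(x).\tag{3.6}$$

We show that $A^\circ(x)$ has interior points whenever $x\notin E_W$. In that case $O(x)$ has interior points, by Lemma 3.3(c). Take $y\in O(x)$. By $(h_3)$, we have $y\in O(u)$ for all $u\in\,]x,y[$ close to $x$. Lemma 3.3(b) and (3.6) put all these $u$ in $A^\circ(x)$. Hence the affine hull of $A^\circ(x)$ contains $O(x)$, and so it is $\mathbb R^n$.

(a) If $x^k\to x$ along $I$, then $A^\circ(x)\subset A_I$. Thus $A^\circ(x)$ has empty interior, and $x\in E_W$.

(b) Let $I$ index the subsequence. We have $v\in K^\infty$. Suppose $v\notin R_1$. Then there are $y\in K$ and $\lambda>0$ such that $x=y+\lambda v$ satisfies $F(y,x)\in\operatorname{int}P(y)$. By (3.6), $y\in A^\circ(x)$, and in particular $x\notin E_W$.

Choose a polytope $\Delta\subset A^\circ(x)$ that contains $y$ and has interior points. By considering its vertices, we find an open neighborhood $V$ of $x$ such that $\Delta\subset A(w)$ for all $w\in V\cap K$.

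Let $u\in\Delta$ satisfy $u+\lambda v\in V$. For all large $k\in I$ and all $z\in K\cap B(x^k,1/k)$, the point
$$w=u+\frac{\lambda}{\|x^k\|}(z-u)$$
lies in $[u,z]\cap V$. Hence $u\in A(w)$, and $u\in A(z)$ by Lemma 3.6(a). So $A_I$ contains $\Delta\cap(V-\lambda v)$. This set has interior points, since $V-\lambda v$ is a neighborhood of $y\in\Delta$. This contradicts the claim.

The last assertion follows from (a) and (b). □

**REMARK 3.9.** The existence of solutions when $R_1=\{0\}$ is due to Flores-Bazán and Flores-Bazán (2003). The proof above uses neither the KKM lemma nor a fixed point theorem.

## 4. The Classical Case

Here $P(x)=\mathbb R^m_+$ and $F=(f_1,\dots,f_m)$, and we relax convexity. A function $f$ is *semi-strictly quasiconvex* if $f(u)\ne f(v)$ implies $f<\max\{f(u),f(v)\}$ on $]u,v[$. As is well known, a continuous function of this kind is quasiconvex.

**HYPOTHESIS (H2).** $F(x,x)=0$ for all $x\in K$, condition $(h_1)$ holds, and each $f_i(x,\cdot)$ is continuous and semi-strictly quasiconvex on $K$.

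Continuity of $f_i(x,\cdot)$ is more than the lower semicontinuity needed for existence in Flores-Bazán and Flores-Bazán (2003). The individual $f_i$ need not be pseudomonotone.

**LEMMA 4.1.** *Under* (H2)*, the conclusions of Lemma 3.3 hold.*

*Proof.* We have $O(z)=\{y\in K:f_i(z,y)<0\text{ for all }i\}$. This set omits $z$, is convex by quasiconvexity, and is open in $K$ by continuity. If it contains $y$, it contains $]z,y]$ by semi-strict quasiconvexity. This gives (a) and (c).

In (b) we have $f_i(w,u)<0=f_i(w,w)$ for each $i$. Quasiconvexity rules out $f_i(w,z)<0$, and semi-strict quasiconvexity rules out $f_i(w,z)=0$. □

**THEOREM 4.2.** *Let $K$ be closed and convex with $B(0,r)\subset K$, $r>0$, and assume* (H2).

(a) *If $K\subset B(0,R)$ and $0<\rho\le R$, the conclusion of Theorem 3.7 holds.*

(b) *If $K\subset B(0,R)$, each $f_i$ is $L$-Lipschitz in each variable, and $\kappa=LR/\varepsilon\ge1$, then at most $C(R/r)^2\kappa^6\log(2\kappa)$ queries to* (3.5) *yield $x\in K$ with*
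$$\max_if_i(x,y)\ge-\varepsilon\qquad\forall\,y\in K.$$

(c) *If $(h_3)$ holds and $r\le1$, the conclusions of Theorem 3.8 hold.*

*Proof.* The proofs of Lemma 3.6 and of Theorems 3.7 and 3.8 use $(h_0)$ and $(h_2)$ only through Lemma 3.3. So (a) and (c) follow from Lemma 4.1. For (b), take $\rho=\varepsilon/(2L)$ in (a). Then
$$\max_if_i(x,y)\ge\max_if_i(z,y')-2L\rho\ge-\varepsilon.\qquad\square$$

## 5. Vector Variational Inequalities and Minimization Problems

Let $T:K\to\mathbb R^{m\times n}$ and $F(x,y)=T(x)(y-x)$. Conditions $(h_0)$ and $(h_2)$ hold automatically, and $(h_1^-)$ becomes

$$T(y)(x-y)\in\operatorname{int}P(y)\ \Longrightarrow\ T(x)(x-y)\in P(x).\tag{5.1}$$

By an *evaluation* at $z$ we mean computing $T(z)$ and maximizing one linear function over $S(z)$.

**THEOREM 5.1.** *Let $K$ be closed and convex with $0\in K\subset B(0,R)$, and assume* (H0) *and* (5.1). *Suppose that $\|T(x)\|\le M$ on $K$ in operator norm, and that $x\mapsto T(x)^{\top}S(x)$ is $\Lambda$-Lipschitz for the Hausdorff distance. Let $\kappa=(M+2\Lambda R)R/\varepsilon\ge1$. Then an $\varepsilon$-solution of the vector variational inequality can be found with at most*
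$$C\min\{\kappa^6\log(2\kappa),\ n\kappa^2\log^2(2\kappa)\}$$
*evaluations.*

*Proof.* Here $\gamma(x,y)=\max\{\langle p,y-x\rangle:p\in T(x)^\top S(x)\}$. This function is $L$-Lipschitz in each variable with $L=M+2\Lambda R$.

Given an admissible pair $(z,y)$, let $\xi$ maximize $\langle\xi,T(z)(y-z)\rangle$ over $S(z)$. Then $p=T(z)^\top\xi$ belongs to the set (3.4), and $\langle p,y-z\rangle=\gamma(z,y)\ge0$. So one evaluation answers one query, and Theorem 3.4 applies. □

The following examples show that our hypotheses do not imply those of the methods mentioned in the Introduction.

**EXAMPLE 5.2.** (i) Let $K=B(0,2)\subset\mathbb R^2$, $a=(1,0)$ and $G(x)=(\|x-a\|^2,\|x+a\|^2)$. Let $Q(x)$ be the rotation by the angle $\pi x_1$, and put
$$F(x,y)=Q(x)\big(G(y)-G(x)\big),\qquad P(x)=Q(x)\mathbb R^2_+ .$$
The rotations affect neither (H1) nor $\gamma$, so Theorem 3.4 applies. Since $P(a)=-P(0)$, no non-zero weight vector belongs to all the dual cones. Also, no $\bar x$ satisfies $F(y,\bar x)\in-P(y)$ for all $y$, because such a point would minimize both components of $G$.

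(ii) Quasimonotone maps are known to lack Minty solutions in general, and here is a simple instance. Let $m=1$ and $P=\mathbb R_+$, and let $K$ be the unit disc in $\mathbb C=\mathbb R^2$. For $j$ modulo $3$, put
$$a_j=e^{2\pi ij/3},\qquad b_j=(i-\tfrac12)a_j,\qquad T(x)=\sum_j\max\{0,\eta-\|x-a_j\|\}\,b_j .$$
The numbers $\langle b_j,a_{j\pm1}-a_j\rangle=\frac34\pm\frac{\sqrt3}2$ have opposite signs. Hence, for small $\eta>0$, the quantities $\langle T(x),y-x\rangle$ and $\langle T(y),x-y\rangle$ are never both positive. This is (5.1).

However, $\sum_j\langle b_j,a_j-x\rangle=-\frac32$ for every $x$. So no $x$ satisfies $\langle T(y),y-x\rangle\ge0$ for all $y\in K$.

**REMARK 5.3.** A power of $1/\varepsilon$ cannot be avoided in a dimension-free bound. Take $m=1$ and $F(x,y)=g(y)-g(x)$, with $g$ convex and $L$-Lipschitz on $B(0,R)$. The $\varepsilon$-solutions are then the $\varepsilon$-minimizers of $g$, and our queries use only local information about $g$. For large $\kappa$ and sufficiently large $n$, every deterministic method using local information needs at least a constant times $\kappa^2$ queries on this class (Nemirovsky and Yudin, 1983).

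The best dimension-free exponent in Theorem 3.4 therefore lies between $2$ and $6$. We have not determined it. We also leave open whether a bound polynomial in $n$ and $\log(1/\varepsilon)$ holds for an arbitrary number of criteria.
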